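# A Sharp Threshold for PAC RL in POMDPs with Rank-Deficient Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC algorithm of Guo, Doroudi and Brunskill for episodic POMDPs requires full rank of both the transition and the observation matrices. Later work kept the second requirement and removed the first. We ask whether well-conditioned transitions can instead replace the rank of the observations, and we find the exact tradeoff. Let κ bound the ℓ₁ condition number of the transitions, and let β bound the extent to which a test for one state responds to any other state. If β(κ+1) < 2, polynomially many episodes suffice, even with only logarithmically many observation symbols and no reachability assumption. If β(κ+1) > 2, the number of episodes can be exponential in the horizon. The upper bound follows from a new worst-case observability theorem for overcomplete hidden Markov models.

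## 1 INTRODUCTION

Learning to act in a partially observable environment is intractable in general, so guarantees require structure. Guo, Doroudi and Brunskill (2016) gave a polynomial PAC bound for POMDPs in which every state is quickly reachable and the transition, observation and reward matrices have full rank. Their motivating tasks were information gathering problems, such as diagnosis and preference elicitation.

In these tasks the rank conditions have very different costs. The hidden state tends to persist, so the transition matrix is naturally well conditioned. The observation condition, however, demands at least as many observation symbols as states. It fails whenever a large set of diseases is described through a short list of symptoms. Yet the subsequent theory has concentrated on removing the transition condition.

We therefore ask: **how much observation rank can well-conditioned transitions replace?**

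The answer is governed by a single curve. Describe the observations by an overlap β, where β = 0 is full column rank and β = 1 is no assumption. Describe the transitions by their ℓ₁ condition number κ, where κ = 1 includes a static state. We show that learning is polynomial when

$$\beta(\kappa+1)<2,$$

and can be exponential when the inequality is reversed. The positive result needs the condition for only one action. The negative result holds even when all actions have these parameters and exploration episodes are arbitrarily long. Our results concern sample complexity, and the algorithm is not computationally efficient.

## 2 BACKGROUND AND RELATED WORK

Guo et al. (2016) and Azizzadenesheli et al. (2016) learn POMDPs by the method of moments, with full-rank transitions and observations. Jin et al. (2020) removed the transition and reachability conditions but kept full-rank observations. Liu et al. (2022) allow more states than symbols by *assuming* that the matrix of $m$-step observation probabilities is well conditioned. Liu et al. (2023, Theorem 5.10) show that such an assumption for a few known action sequences is enough. Our Lemma 4 is a reduction of this known kind, proved here for completeness. Our contribution is to determine when one-step properties imply the multi-step assumption.

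For hidden Markov models (HMMs), Alexandrovich et al. (2016) prove identifiability from an ergodic full-rank transition matrix and distinct emission distributions, without a rate. Bhaskara et al. (2014) obtain polynomial rates when the emission matrix has robust Kruskal rank proportional to the number of states.

The closest work is that of Sharan et al. (2017), from whom we take the ℓ₁ measure of conditioning. They prove that logarithmic windows are well conditioned when the chain has small degree and few short cycles and the emissions are random with small support. Their key observation is that two walks which look alike must merge, while a well-conditioned chain cannot merge them quickly. We use the same tension through a different argument, which needs no degree, cycle or randomness condition and gives the exact constant.

Chen et al. (2024) study separated latent MDPs, where the hidden variable is static. They locate the horizon needed for efficient learning. Our threshold concerns the rate at which the hidden variable may change.

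Several of our tools are borrowed. Approximate left inverses of emission matrices appear in Arora et al. (2016). Our potential function is a sum of ridge leverage scores (Alaoui and Mahoney, 2015), with weights chosen in the spirit of Lewis (1978). Lemma 4 ends with the standard determinant argument (Abbasi-Yadkori et al., 2011). The lower bound starts from the combination lock of Krishnamurthy et al. (2016). What is new there is a way to conceal the lock using well-conditioned transitions and separated observations.

## 3 PROBLEM SETTING

We use the model of Guo et al. (2016). A POMDP has finite sets $S,A,Z$ of states, actions and observations, a finite reward set $R\subset[0,1]$, an initial belief $b$, and a horizon $H$. Write $n=|S|\ge2$. Taking action $a$ in state $s$ produces a reward $r\sim R_a(\cdot|s)$, a next state $s'\sim T_a(\cdot|s)$, and an observation $z\sim Z_a(\cdot|s')$. The agent sees $r$ and $z$. The expected total reward of a policy $\pi$ is $V^\pi$, and $V^*=\max_\pi V^\pi$.

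Stochastic matrices have columns summing to one. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

**Definition 1.** An action $a$ is a *$(\beta,\kappa,B)$-probe* if:

1. $T_a$ is invertible and $\|T_a^{-1}\|_1\le\kappa$.
2. Every state $s$ has a *score* $g_s:Z\to[-B,B]$ whose mean under $Z_a(\cdot|s')$ equals $1$ for $s'=s$ and lies in $[0,\beta]$ for all $s'\ne s$.

We treat $0<\beta<1$, $\kappa\ge1$ and $B\ge1$ as known constants. Our only assumption is that one known action $a^\circ$ is a probe. Its matrices and scores are unknown. The other actions, the rewards and the initial belief are arbitrary.

Condition 2 holds with overlap zero, for some $B$, exactly when $Z_a$ has full column rank. A positive overlap is much weaker. It holds if each state has a symptom, meaning a set of observations, that has probability at least $1/B$ in that state and is at most β times as likely in any other.

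For example, label the states by words of length $d$ over $q>1/\beta$ letters, with any two words agreeing in at most $\beta d$ positions. Let the observation be a random position together with its letter. Then $B=1$, and a random code achieves $|Z|=qd=O(\log n)$.

Condition 1 holds with $\kappa=1/(2p-1)$ whenever each state persists with probability at least $p>1/2$. In this case our criterion reads $\beta<2-1/p$. Thus any overlap below $1/2$ is enough if the state persists two thirds of the time, however it moves otherwise.

## 4 ALGORITHM

The algorithm first explores and then exploits. It uses a window length $m=O(\log n)$, a tolerance $\eta$, a sample size $N$ and a round limit $k_{\max}$, all specified below. Let Θ be the set of all POMDPs on $S,A,Z,R$ in which $a^\circ$ is a $(\beta,\kappa,B)$-probe. Let $P^\pi_\theta$ be the law of the $H$-step history under model θ and policy π.

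> **Algorithm 1: Probe then Exploit**
>
> 1. Set $\Theta_1=\Theta$.
> 2. For $k=1,\dots,k_{\max}$:
>    - Find a deterministic $\pi_k$ and $\theta',\theta''\in\Theta_k$ with $\|P^{\pi_k}_{\theta'}-P^{\pi_k}_{\theta''}\|_1>\epsilon/H$. If there are none, leave the loop.
>    - Run each experiment of $\pi_k$ for $N$ episodes and estimate its law.
>    - Let $\Theta_{k+1}$ consist of the models in $\Theta_k$ whose laws are within $\eta/2$ in ℓ₁ of all these estimates.
> 3. In all later episodes, execute an optimal policy of any remaining model.

### 4.1 Phase 1

A policy π has two kinds of experiments:

- For $0\le t\le H$, follow π for $t$ steps and then play $a^\circ$ for $m$ steps.
- For $0\le t<H$ and $a\in A$, follow π for $t$ steps, play $a$, and then play $a^\circ$ for $m$ steps.

We record everything except the rewards of the last $m$ steps. An experiment lasts at most $H+m$ steps. Theorem 1 also covers episodes that cannot be extended.

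### 4.2 Parameter Estimation

We estimate the law of each experiment by minimum distance over a finite net of POMDPs (Appendix B.1). The cost depends on the number of parameters,

$$D=n+n|A|(n+|Z|+|R|),$$

and not on the number of possible records.

### 4.3 Phase 2

Suppose the true model survives and no disagreeing policy remains. Then any remaining model predicts the value of every deterministic policy to within $\epsilon/2$. Its optimal policy is therefore ε-optimal.

## 5 THEORY

### 5.1 PAC Theorem Setup

Write $T=T_{a^\circ}$ and $D_z=\operatorname{diag}(Z_{a^\circ}(z|\cdot))$. Let $O_j$ be the stochastic matrix whose row $(z_1,\dots,z_j)$ is $\mathbf 1^\top D_{z_j}T\cdots D_{z_1}T$. It maps a belief to the law of the next $j$ observations under the probe, and $O_0=\mathbf 1^\top$.

Let $G_s=\sum_z g_s(z)D_z$. This diagonal matrix has entry $1$ at $s$ and entries in $[0,\beta]$ elsewhere. For every $\nu\in\mathbb R^n$ and $y\in Z^j$,

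$$(O_jG_sT\nu)(y)=\sum_z g_s(z)\,(O_{j+1}\nu)(z,y).\tag{1}$$

This identity and marginalization give, respectively,

$$\|O_jG_sT\nu\|_1\le B\|O_{j+1}\nu\|_1,\qquad \|O_j\nu\|_1\le\|O_{j+1}\nu\|_1.\tag{2}$$

Put $\kappa_+=(\kappa+1)/2$ and $\rho=\beta\kappa_+$. When $\rho<1$, define

$$\Gamma=\frac{3\kappa_+}{1-\rho},\qquad \xi=\frac{1-\beta^2}{4\Gamma^2},\qquad j_0=\Big\lceil\frac{\ln n}{\ln(1/\rho)}\Big\rceil,\qquad m=j_0+\Big\lceil\frac{\ln 2n}{\xi}\Big\rceil,$$

$$\lambda_j=n^2(B\kappa_+)^{2j_0}\Big(\frac{2\kappa B}{\beta}\Big)^{2(j-j_0)}\quad(j\ge j_0),\qquad \alpha=\frac1{2n\lambda_m}.$$

Then $m\le C\log n$ and $\alpha\ge n^{-C}$, where $C$ depends only on $(\beta,\kappa,B)$.

### 5.2 PAC Theorem

**Theorem 1.** *Let $\beta(\kappa+1)<2$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 executes a policy of value at least $V^*-\epsilon$ on all but*

$$\tilde O\!\left(\frac{H^5n^6|A|^3|R|^2|Z|^2D}{\alpha^2\epsilon^2}\right)=\operatorname{poly}\big(n,|A|,|Z|,|R|,H,1/\epsilon,\log(1/\delta)\big)$$

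*episodes. If episodes cannot be extended beyond $H$ steps, the same bound holds with value at least $V^*-\epsilon-m$.*

**Theorem 2.** *Let $\beta(\kappa+1)>2$. There are constants $B,c>0$ with the following property. For every sufficiently large even $H$, there is a family of POMDPs with $n=\Theta(H^4)$ states, at most $2n$ observations, binary rewards and two actions, both $(\beta,\kappa,B)$-probes. Any algorithm that, on every member, returns a policy of value at least $V^*-H/4$ with probability at least $1/2$ needs at least $e^{cH}$ episodes. This holds for exploration episodes of any length.*

The loss $H/4$ in Theorem 2 is far larger than $m=O(\log H)$, so the threshold holds whether or not episodes can be extended. The hard instances also have observation distributions at pairwise total variation distance at least $(1-\beta)/(2B)$. Constant pairwise separation and a constant condition number therefore do not suffice by themselves.

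The main step toward Theorem 1 is a statement about HMMs.

**Theorem 3.** *If $\beta(\kappa+1)<2$, then $\|O_m\nu\|_1\ge\alpha\|\nu\|_1$ for all $\nu\in\mathbb R^n$.*

We outline the argument and state its lemmas, which are proved in the appendix. Call a signed vector *hidden* for $j$ steps if $O_j$ nearly annihilates it. We show that the dimension of the hidden vectors falls by a constant factor at each step after $j_0$. To measure this dimension robustly, we first pass to quadratic forms.

**Lemma 1.** *There are positive semidefinite matrices $Y_0,Y_1,\dots$ such that, for all $j,s,\nu$,*

$$\|O_j\nu\|_1^2\le\nu^\top Y_j\nu\le2n\|\nu\|_1\|O_j\nu\|_1,\qquad T^\top G_sY_jG_sT\preceq2B^2Y_{j+1}.$$

The threshold enters in the next lemma. It says that a matrix with large trace and small negative entries cannot have only hidden columns. Define

$$\operatorname{neg}(X)=\sum_i\max_{s\ne i}\,(-X_{is})_+.$$

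**Lemma 2.** *If $\rho<1$, every $X\in\mathbb R^{n\times n}$ satisfies*

$$\operatorname{tr}X\le\frac{\kappa_+}{1-\rho}\operatorname{neg}(X)+\sqrt{\lambda_{j_0}}\,\max_s\|O_{j_0}Xe_s\|_1.$$

For positive semidefinite $W,Y$, define the *effective dimension* $d(W,Y)=\operatorname{tr}(I+WY)^{-1}$. It counts the directions in which $Y$ is small relative to $W^{-1}$. For a vector $w$, write $d(w,Y)=d(\operatorname{diag}w,Y)$.

Lemma 2 prevents the hidden vectors from resembling a coordinate subspace. The scores then force their effective dimension to drop.

**Lemma 3.** *Let $\rho<1$ and $j\ge j_0$. For every positive probability vector $v$, there is a positive probability vector $v'$ with*

$$d(v',\lambda_{j+1}Y_{j+1})\le(1-\xi)\,d(v,\lambda_jY_j).$$

The last lemma turns observability into a bound on exploration. Set

$$K=\frac{3n}{\alpha},\qquad\gamma=\frac{\epsilon}{4H^2n|A||R||Z|},\qquad\zeta=\frac{\gamma^2}{8K^2n}.$$

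Let $k_{\max}=\tilde O(n)$ be the least integer $k\ge2$ with $2^{k-1}>(1+k/\zeta)^n$, and set $\eta=\gamma/(K\sqrt{8k_{\max}})$.

**Lemma 4.** *Suppose every model in Θ satisfies the conclusion of Theorem 3, and every estimate in Algorithm 1 has ℓ₁ error at most $\eta/2$. Then the true model is never removed, and in some round $k\le k_{\max}$ there is no disagreeing policy.*

*Proof of Theorem 3.* Effective dimension is at most $n$. Apply Lemma 3 for $j=j_0,\dots,m-1$. This gives a positive probability vector $v$ with

$$d(v,\lambda_mY_m)\le n(1-\xi)^{m-j_0}\le1/2.$$

With $W=\operatorname{diag}v$, every eigenvalue of $I+\lambda_mW^{1/2}Y_mW^{1/2}$ is then at least $2$. Hence $\lambda_mY_m\succeq W^{-1}$. By Cauchy–Schwarz and Lemma 1,

$$\|\nu\|_1^2\le\sum_i\nu_i^2/v_i\le\lambda_m\nu^\top Y_m\nu\le2n\lambda_m\|\nu\|_1\|O_m\nu\|_1.\qquad\square$$

*Proof of Theorem 1.* There are at most $k_{\max}(H+1)(|A|+1)$ experiments. By Appendix B.1 and a union bound, $N=\tilde O(D/\eta^2)$ fresh episodes per experiment make all estimates accurate with probability at least $1-\delta$. Theorem 3, Lemma 4 and Section 4.3 then give an ε-optimal policy. Multiplying the number of experiments by $N$ gives the stated bound.

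If episodes cannot be extended, run the algorithm with horizon $H-m$ and finish each Phase 2 episode arbitrarily. This loses at most $m$ more. For $H\le m$ the claim is trivial. □

## 6 CONCLUSION

Well-conditioned transitions can replace full-rank observations, up to the boundary $\beta(\kappa+1)=2$. Below it, logarithmically many observations determine the hidden belief with polynomial stability. Above it, a POMDP can conceal a combination lock of polynomial length.

We have not settled the case of equality. The degree of our polynomial bound depends on $(\beta,\kappa,B)$ and grows near the boundary, as does the constant $B$ in Theorem 2. The hard instances violate the reachability assumption of Guo et al., and we do not know whether imposing it moves the boundary.

## A Appendix Overview

Appendix B collects standard facts. Appendix C proves Lemmas 1–4, and Appendix D proves Theorem 2.

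## B Helper Lemmas

### B.1 Estimation Lemma

*The law of an experiment can be estimated to ℓ₁ error $\eta/2$, with probability $1-\delta'$, from*

$$O\big(\eta^{-2}[D\log(D(H+m)/\eta)+\log(1/\delta')]\big)$$

*episodes.*

*Proof.* An experiment involves at most $J=3(H+m)+1$ draws from the model's probability vectors. Take a net of POMDPs that approximates each such vector within $\eta/(12J)$ in ℓ₁. Its size $M$ satisfies $\log M=O(D\log(DJ/\eta))$. By coupling the draws, some member has law within $\eta/12$ of the truth.

The minimum distance estimate among laws $f_1,\dots,f_M$ has error at most $3\min_i\|f_i-f\|_1+4\Delta$. Here $f$ is the true law, and Δ is the largest deviation between empirical and true probability over the sets $\{f_i>f_{i'}\}$ (Devroye and Lugosi, 2001, Chapter 6). Hoeffding's inequality and a union bound over these at most $M^2$ sets give $\Delta\le\eta/16$. □

### B.2 Effective Dimension Lemma

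*(a) We have $0<d(W,Y)\le n$, and $d$ is nonincreasing in $W$ in the semidefinite order. For $c>0$ and invertible $F$,*

$$d(cW,Y)=d(W,cY),\qquad d(W,F^\top YF)=d(FWF^\top,Y).$$

*(b) Let $W=\operatorname{diag}w$ with $w>0$, let $P=(I+W^{1/2}YW^{1/2})^{-1}$, and let $p_s=P_{ss}$. Then $d(w,Y)=\sum_sp_s$, and*

$$\sum_{i\ne s}P_{is}^2\le p_s(1-p_s),\tag{3}$$

$$\frac1{p_s}-1=\min\Big\{\sum_{i\ne s}\frac{\nu_i^2}{w_i}+\nu^\top Y\nu\ :\ \nu_s=\sqrt{w_s}\Big\}.\tag{4}$$

*Proof.* Cyclically permuting a product of square matrices preserves its eigenvalues. This gives the identities in (a), as well as $d=\operatorname{tr}P$ and $d=\operatorname{tr}(I+Y^{1/2}WY^{1/2})^{-1}$. The last expression gives the bounds and monotonicity. Inequality (3) is a diagonal entry of $P^2\preceq P$. For (4), substitute $\nu=W^{1/2}y$ in the identity $1/P_{ss}=\min\{y^\top P^{-1}y:y_s=1\}$. □

## C Main Lemmas

### C.1 Proof of Lemma 1

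Let $\mu=\sum_{i\ge0}2^{-i-1}T^i\mathbf 1/n$. This is a probability vector with $\mu\ge\mathbf 1/(2n)$ and $T\mu\le2\mu$ entrywise. Put $q_j=O_j\mu$, and define $Y_j$ by

$$\nu^\top Y_j\nu=\sum_y\frac{(O_j\nu)(y)^2}{q_j(y)}.$$

Words with $q_j(y)=0$ correspond to zero rows of $O_j$ and are omitted.

The lower bound is Cauchy–Schwarz. The upper bound follows from $|(O_j\nu)(y)|\le2n\|\nu\|_1q_j(y)$.

Finally, $\sum_zq_{j+1}(z,y)=(O_jT\mu)(y)\le2q_j(y)$. So (1) and Cauchy–Schwarz give

$$(O_jG_sT\nu)(y)^2\le2B^2q_j(y)\sum_z\frac{(O_{j+1}\nu)(z,y)^2}{q_{j+1}(z,y)}.$$

Divide by $q_j(y)$ and sum over $y$. □

### C.2 Proof of Lemma 2

Write $T^{-1}=U_+-U_-$, the difference of its entrywise positive and negative parts. Each column of $T^{-1}$ sums to $1$ and has ℓ₁ norm at most κ. Hence

$$\|U_+\|_1\le\kappa_+,\qquad\|U_-\|_1\le\kappa_+-1.$$

To *prune* a matrix, replace every column whose diagonal entry is negative by zero. Pruning does not decrease the trace. It does not increase $\operatorname{neg}(X)$ or any of the quantities

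$$E_j(X)=\max_s\|O_jXe_s\|_1.$$

We may therefore assume that $X$ has nonnegative diagonal. With $u_i=\max_{s\ne i}(-X_{is})_+$, we then have $X\ge-u\mathbf 1^\top$ entrywise and $\mathbf 1^\top u=\operatorname{neg}(X)$.

Form the matrix whose column $s$ is $G_sTXU_+e_s$, and prune it to obtain $X'$. We compare $X'$ with $X$ in three ways.

*Trace.* The matrix $G_s$ preserves coordinate $s$, and $U_+T=I+U_-T$. Therefore

$$\operatorname{tr}X'\ge\operatorname{tr}(TXU_+)=\operatorname{tr}X+\operatorname{tr}(XU_-T)\ge\operatorname{tr}X-\mathbf 1^\top U_-Tu\ge\operatorname{tr}X-(\kappa_+-1)\operatorname{neg}(X).$$

*Negative entries.* We have $TXU_+\ge-\kappa_+(Tu)\mathbf 1^\top$ entrywise. Each off-diagonal entry is then multiplied by a number in $[0,\beta]$. Thus

$$\operatorname{neg}(X')\le\beta\kappa_+\mathbf 1^\top Tu=\rho\operatorname{neg}(X).$$

*Observations.* By (2), $E_{j-1}(X')\le B\,E_j(XU_+)\le B\kappa_+E_j(X)$.

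Repeat this operation $j_0$ times and call the result $\bar X$. Then

$$\operatorname{tr}\bar X\ge\operatorname{tr}X-\frac{\kappa_+-1}{1-\rho}\operatorname{neg}(X),\qquad\operatorname{neg}(\bar X)\le\frac{\operatorname{neg}(X)}n,\qquad E_0(\bar X)\le(B\kappa_+)^{j_0}E_{j_0}(X).$$

Since $O_0=\mathbf 1^\top$, each diagonal entry satisfies

$$\bar X_{ss}=\mathbf 1^\top\bar Xe_s-\sum_{i\ne s}\bar X_{is}\le E_0(\bar X)+\operatorname{neg}(\bar X).$$

Summing gives $\operatorname{tr}\bar X\le\sqrt{\lambda_{j_0}}E_{j_0}(X)+\operatorname{neg}(X)$. Combine the two bounds on $\operatorname{tr}\bar X$, using $1+\frac{\kappa_+-1}{1-\rho}\le\frac{\kappa_+}{1-\rho}$. □

### C.3 Proof of Lemma 3

Put $Y=\lambda_jY_j$.

**Choosing the weights.** For $w>0$, let $p(w)$ be the vector of diagonal entries in B.2(b). The map $x\mapsto p(v+x)/d(v+x,Y)$ sends the probability simplex continuously into itself. By Brouwer's theorem it has a fixed point $x$.

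Set $w=v+x$, let $W,P,p_s$ be as in B.2(b), and write $d=d(w,Y)$. Then

$$\sum_sw_s=2,\qquad w_s\ge p_s/d,\qquad d\le d(v,Y).\tag{5}$$

**$P$ is far from a coordinate projection.** Let $\sigma=\sum_sp_s(1-p_s)$. We apply Lemma 2 to $X=W^{1/2}P$. By (5) and $0<p_s\le1$,

$$\operatorname{tr}X=\sum_s\sqrt{w_s}\,p_s\ge\frac1{\sqrt d}\sum_sp_s^2=\frac{d-\sigma}{\sqrt d}.$$

By (3), the symmetry of $P$, and Cauchy–Schwarz,

$$\operatorname{neg}(X)\le\sum_i\sqrt{w_i\,p_i(1-p_i)}\le\sqrt{2\sigma}.$$

Also $X^\top YX=P(P^{-1}-I)P=P-P^2$. So (2), Lemma 1 and $\lambda_j\ge\lambda_{j_0}$ give

$$\lambda_{j_0}\|O_{j_0}Xe_s\|_1^2\le(P-P^2)_{ss}\le p_s(1-p_s)\le\sigma.$$

Lemma 2 now yields $(d-\sigma)/\sqrt d\le\Gamma\sqrt\sigma$. Either $\sigma>d/2$, or this inequality gives $\sqrt d/2\le\Gamma\sqrt\sigma$. In both cases,

$$\sigma\ge d/(4\Gamma^2).\tag{6}$$

**An observation reduces the dimension.** Let

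$$\tilde Y=\frac{2B^2\lambda_j}{\beta^2}\,T^{-\top}Y_{j+1}T^{-1},$$

and define $\tilde p_s$ from $(w,\tilde Y)$ as in B.2(b). Lemma 1 gives $G_sYG_s\preceq\beta^2\tilde Y$.

Let ν attain the minimum in (4) for $\tilde Y$. The vector $G_s\nu$ has the same coordinate $s$, and its other coordinates are multiplied by numbers in $[0,\beta]$. Using it in (4) for $Y$ gives

$$\frac1{p_s}-1\le\beta^2\Big(\frac1{\tilde p_s}-1\Big).$$

Rearranging,

$$p_s-\tilde p_s\ge\frac{(1-\beta^2)p_s(1-p_s)}{1-p_s+\beta^2p_s}\ge(1-\beta^2)p_s(1-p_s).$$

Sum over $s$ and apply (6) to obtain

$$d(w,\tilde Y)\le(1-\xi)d.\tag{7}$$

**A transition is absorbed by the weights.** Every vector $y$ satisfies $yy^\top\preceq\|y\|_1\operatorname{diag}|y|$, by Cauchy–Schwarz. Applying this to the columns of $T^{-1}$ gives

$$T^{-1}WT^{-\top}\preceq\kappa\operatorname{diag}(|T^{-1}|w),$$

where absolute values are entrywise. The vector $|T^{-1}|w$ is positive and has sum at most $2\kappa$. Normalize it to a probability vector $v'$. Then $T^{-1}WT^{-\top}\preceq2\kappa^2\operatorname{diag}v'$, and B.2(a) gives

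$$d(v',\lambda_{j+1}Y_{j+1})=d\Big(2\kappa^2v',\frac{2B^2\lambda_j}{\beta^2}Y_{j+1}\Big)\le d(w,\tilde Y).$$

Together with (5) and (7), this proves the lemma. □

### C.4 Proof of Lemma 4

The true model is within $\eta/2$ of every estimate, so it survives. Suppose that disagreeing policies $\pi_1,\dots,\pi_{k_{\max}}$ are all found.

For $x=(a,r,z)$, define the true model's operator

$$M_x=\operatorname{diag}(Z_a(z|\cdot))\,T_a\operatorname{diag}(R_a(r|\cdot)).$$

For each $a$, the matrix $\sum_{r,z}M_{(a,r,z)}$ is stochastic. For a history $\tau=(x_1,\dots,x_t)$, put $b_\tau=M_{x_t}\cdots M_{x_1}b$. Let $\mathcal H_{k,t}$ be the set of length-$t$ histories consistent with $\pi_k$. Such a history has probability $\mathbf 1^\top b_\tau$ under $\pi_k$.

**Comparing two models.** Fix $k\ge2$. By the triangle inequality, some $\theta'\in\Theta_k$ has law more than $\epsilon/(2H)$ from the true law under $\pi_k$. Mark its quantities with primes.

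On the range of $O'_m$, each functional $O'_m\nu\mapsto\nu_i$ has norm at most $1/\alpha$. Extending these functionals by Hahn–Banach gives a left inverse $L_0$ of $O'_m$ with entries bounded by $1/\alpha$. The matrix $L=L_0+e_1(\mathbf 1^\top-\mathbf 1^\top L_0)$ then satisfies

$$LO'_m=I,\qquad\mathbf 1^\top L=\mathbf 1^\top,\qquad\|L\|_1\le K.$$

Define

$$\Lambda=LO_m,\qquad F_x=\Lambda M_x-M'_x\Lambda,\qquad\Delta_\tau=\Lambda b_\tau-b'_\tau.$$

Then $\|F_x\|_1\le2K$, and $\mathbf 1^\top\Delta_\tau$ is the difference of the two probabilities of τ. Moreover,

$$\Delta_\tau=L(O_mb_\tau-O'_mb'_\tau),\qquad\Delta_{\tau x}=F_xb_\tau+M'_x\Delta_\tau.\tag{8}$$

**The error is small on earlier policies.** On every experiment of a round $i<k$, the law of $\theta'$ is within η of the truth. By the first identity in (8), both $\sum_{\tau\in\mathcal H_{i,t}}\|\Delta_\tau\|_1$ and $\sum_{\tau\in\mathcal H_{i,t}}\|\Delta_{\tau x}\|_1$ are at most $K\eta$, for all $t<H$ and all $x$. In particular, $\|\Delta_\emptyset\|_1\le K\eta\le\epsilon/(4H)$. The second identity gives

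$$\sum_{\tau\in\mathcal H_{i,t}}\|F_xb_\tau\|_1\le2K\eta.\tag{9}$$

**The error is large on the new policy.** Iterating the second identity in (8) along $\pi_k$ gives

$$\frac\epsilon{2H}<\sum_{\tau\in\mathcal H_{k,H}}\|\Delta_\tau\|_1\le\frac\epsilon{4H}+\sum_{t<H}\sum_x\sum_{\tau\in\mathcal H_{k,t}}\|F_xb_\tau\|_1.$$

So there are a time $t$ and a row $\ell_k^\top$ of some $F_x$ with $\sum_{\tau\in\mathcal H_{k,t}}|\ell_k^\top b_\tau|\ge\gamma$. Put

$$y_k=\sum_{\tau\in\mathcal H_{k,t}}\operatorname{sign}(\ell_k^\top b_\tau)\,b_\tau.$$

Then $\|y_k\|_2\le1$, $\ell_k^\top y_k\ge\gamma$ and $\|\ell_k\|_2^2\le4K^2n$. By (9), $|\ell_k^\top y_i|\le2K\eta$ for $2\le i<k$.

**Counting rounds.** Let $\Sigma_k=\zeta I+\sum_{i=2}^ky_iy_i^\top$. Our parameter choices give

$$\ell_k^\top\Sigma_{k-1}\ell_k\le4K^2n\zeta+4k_{\max}K^2\eta^2=\gamma^2.$$

Cauchy–Schwarz implies $y_k^\top\Sigma_{k-1}^{-1}y_k\ge1$, so $\det\Sigma_k\ge2\det\Sigma_{k-1}$. Therefore $2^{k_{\max}-1}\le(1+k_{\max}/\zeta)^n$, contradicting the definition of $k_{\max}$. □

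## D Proof of Theorem 2

The instance counts mistakes against a secret action sequence. Alongside the counter it keeps an index, which persists with probability $p$ and otherwise jumps to a fresh state. The fresh states have observation biases that exactly cancel the bias of the persisting state. Many indices share the same fresh states, which keeps the state space polynomial.

### D.1 Construction

Since $\beta(\kappa+1)>2$, we can choose constants $p$ and $\omega\in(0,1/2)$, and an integer $r$, with

$$\frac2{\kappa+1}<p<\beta,\qquad\frac{2-p}{p(1-2\omega)}\le\kappa,\qquad r\ge\max\Big\{\frac1{p^2},\frac1{\beta-p}\Big\}.$$

Set $B=r+1$ and $H=2h$. Choose a prime $q\in[2hr,4hr]$.

Let $X_0,\dots,X_{2h}$ be disjoint copies of $\{1,\dots,r\}\times\mathbb F_q$. Write $X_{<t}$ for the union of $X_0,\dots,X_{t-1}$. Each block contains $q^2$ *lines* $\{(i,yi+y'):1\le i\le r\}$, and distinct lines share at most one point. For $1\le t\le2h$ we have $|X_{<t}|\le2hrq\le q^2$. We can therefore assign distinct lines $I_t(x)\subset X_t$ to the indices $x\in X_{<t}$.

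**States.** A state is a triple $(t,c,x)$, with layer $t\in\{0,\dots,2h\}$, counter $c\in\mathbb Z_{h+1}$, and index $x$ in any block. Thus $n=\Theta(h^4)$. Fix $x_0\in X_0$ and $x_*\in X_h$. The initial state is $(0,0,x_0)$.

**Transitions.** The actions are $0$ and $1$, and the family is indexed by a key $u\in\{0,1\}^h$. For $1\le t\le2h$, the move from layer $t-1$ to layer $t$ under action $a$ has two stages.

1. If $t\le h$, increase $c$ by one when $x\in X_{<t}$ and $a\ne u_t$. If $t>h$ and $c\ne0$, then with probability ω *reset* $(c,x)$ to $(1,x_*)$.
2. If now $x\in X_{<t}$, keep it with probability $p$ and otherwise replace it by a uniform point of $I_t(x)$. Any other index is kept.

From $(2h,c,x)$ the system moves to $(0,c,x)$.

**Rewards.** The reward is $1$ in the states $(t,0,x)$ with $h\le t<2h$, and $0$ elsewhere.

**Observations.** Call $s=(t,c,x)$ *mixed* if $x\in X_{<t}$, and *pure* otherwise. For mixed $s$, let $I(s)=\{(t,c,y):y\in I_t(x)\}$. This is a set of $r$ pure states, and the sets of distinct mixed states share at most one element.

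Let $Z=\{0,1\}^e$ with $n<2^e\le2n$. Give each pure state $v$ its own nonconstant parity function $\varphi_v:Z\to\{\pm1\}$. Under either action, the observation density relative to the uniform distribution is

$$f_v=1+p\varphi_v\quad(v\text{ pure}),\qquad f_s=1-\frac{1-p}r\sum_{v\in I(s)}\varphi_v\quad(s\text{ mixed}).$$

These densities are nonnegative and have mean one. For every mixed $s$,

$$pf_s+\frac{1-p}r\sum_{v\in I(s)}f_v=1.\tag{10}$$

### D.2 Both Actions Are Probes

**Conditioning.** Each $T_a$ permutes the layers cyclically, so it suffices to invert one layer at a time. The move out of layer $2h$ is a permutation.

Stage 1 is either a permutation or $(1-\omega)I+\omega Q$ with $Q$ stochastic. Its inverse has norm at most $1/(1-2\omega)$. The inverse of stage 2 fixes $e_x$ for $x\notin X_{<t}$, and sends every other $e_x$ to

$$\frac1p\Big(e_x-\frac{1-p}r\sum_{y\in I_t(x)}e_y\Big).$$

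Its norm is $(2-p)/p$. Hence $\|T_a^{-1}\|_1\le\kappa$.

**Scores.** Take

$$g_v=p+\frac{1-p}p\varphi_v\quad(v\text{ pure}),\qquad g_s=p-\sum_{v\in I(s)}\varphi_v\quad(s\text{ mixed}).$$

These are bounded by $B$. The parities are orthonormal, so the means are as follows.

| Score | Own state | Another pure state | Another mixed state |
|---|---|---|---|
| $g_v$ | $1$ | $p$ | $p$ or $p-\frac{(1-p)^2}{pr}$ |
| $g_s$ | $1$ | $p$ or $0$ | $p$ or $p+\frac{1-p}r$ |

By the choice of $r$, every entry in the last two columns lies in $[0,\beta]$.

### D.3 The Key Is Hard to Learn

For $t\le2h$, the index entering stage 2 of step $t$ lies in $X_{<t}$, by induction. The same holds for the index entering stage 1. This has two consequences.

First, the counter after $h$ steps equals the number of actions that differ from the key. The total reward over $H$ steps is therefore $h$ if the first $h$ actions equal $u$, and $0$ otherwise. In particular, $V^*=h$.

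Second, by (10), the observation at step $t\le2h$ is uniform, even conditionally on the earlier hidden states and observations, the actions so far, and the reset coins.

Consider an episode whose first $h$ actions are not $u$. Its rewards are zero through step $2h$. With probability $1-(1-\omega)^h$, a reset occurs during steps $h+1,\dots,2h$. The first reset sets $(c,x)=(1,x_*)$ regardless of the past. From then on the index never returns to $X_{<h}$. The key acts only on indices in $X_{<h}$, so the rest of the episode is independent of $u$, however long it lasts.

Now define a simulator that does not use the key. It tosses the reset coins for steps $h+1,\dots,2h$, and emits uniform observations and zero rewards until the first reset. It then follows the key-independent dynamics just described. If there is no reset by step $2h$, it continues in any fixed manner. A real episode can be coupled to agree with a simulated one unless its first $h$ actions equal $u$ or no reset occurs.

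Draw $u$ uniformly. Let a learner explore for $N$ episodes, and then run its output policy for one more episode. Against the simulator, the entire interaction is independent of $u$. So the probability that some simulated episode begins with $u$ or has no reset is at most

$$(N+1)\big(2^{-h}+(1-\omega)^h\big)\le2(N+1)(1-\omega)^h.$$

Outside this event the two interactions agree, and the final real episode does not begin with $u$.

A policy of value at least $V^*-H/4=h/2$ plays $u$ with probability at least $1/2$. A successful learner thus plays $u$ in the final episode with probability at least $1/4$. It follows that

$$N+1\ge\tfrac18(1-\omega)^{-H/2},$$

which proves Theorem 2. □
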